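\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}
\def\eps{\varepsilon}
\def\K{{\cal K}}
\def\T{{\cal T}}
\def\U{{\cal U}}
\def\R{\mathbb R}
\def\one{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\ML}{ML}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf\Large Posterior Moments of Chances and Mutual Information
from Incomplete Data to All Orders,\\ Uniformly in the Table Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent When either variable of a two-way sample can be missing,
the posterior moments of the chances have no simple closed form.
Hutter and Zaffalon approximated the mean and (co)variance of the
chances and of the mutual information to leading order, for a fixed
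table and a growing sample. This paper gives deterministic
approximations of every order whose relative errors do not grow with
the size of the table or the number of incomplete observations. Let
$m$ be the smallest cell count, and let $\kappa\ge1$ measure the
disagreement between the complete cases and the maximum likelihood
fit. For every $L$, once $\kappa/m$ is below a constant depending only
on $L$, all four moments are obtained with relative error
$O(m^{-L})$. This includes the variance of the mutual information at
independence. We also show that the original formulas for the chances
of an $r\times s$ table have relative error
$O(\min\{\kappa,\sqrt{rs}\}/m)$ when this ratio is small, that this
order is attained for the mean, and that without such a condition they
can be wrong by any factor, however large $m$ is.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
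\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Consider an $r\times s$ table of unknown chances $\pi$, and a sample of
size $N$ in which the row or the column of some units is missing.
For ignorable missingness and a Dirichlet prior, Hutter and Zaffalon
\cite{HZ03} approximate the posterior mean of $\pi$ by the mode
$\hat\pi$, which the EM algorithm finds. They approximate the
covariance by an inverse Hessian, and the mean and variance of the
\emph{mutual information} $I(\pi)$ by linearizing at $\hat\pi$. This
leaves three gaps. $(a)$~The error terms refer to a fixed table. They
do not say how large $N$ must be compared with the number $d=rs$ of
cells. $(b)$~Only the leading order is available. $(c)$~The formula for
$\Var[I]$ returns zero when $\hat\pi$ is a product distribution,
although feature selection is concerned with nearly independent
variables.

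For \emph{complete} data, the exact mean of $I$ and higher order terms
for its variance are known \cite{Hu02,HZ05}. The treatment of
incomplete data in \cite{HZ05} stays at leading order. Exact moments of
$\pi$ are ratios of multiple hypergeometric functions \cite{DJK87}.
They have closed forms for nested patterns of missingness, and are
otherwise usually simulated \cite{TNG03}. The closest error bounds we
know come from the general theory of \emph{Laplace approximation} in
high dimension. Katsevich \cite{Ka23} bounds the error of the
covariance by $d^2/N$, up to model-dependent factors, and shows that a
multinomial posterior is close to its Laplace approximation in total
variation only if $N\gg d^2$. Katsevich and Katsevich \cite{KK26}
expand posterior expectations to all orders, with remainder
$d^{L+1}/N^L$. They assume that the standardized derivatives of the
log-posterior are bounded uniformly in $d$, which fails here: already
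for a uniform complete table the third derivative has norm of order
$\sqrt d$. Expansions uniform in the dimension are known for lattice
models \cite{Sj00}, under structural hypotheses of a different kind.

In this work we close the three gaps for tables whose cells are all
well populated. If the smallest count is of order $N/d$, our remainder
is $(d/N)^L$, and it is a \emph{relative} error. Section~\ref{secP}
states the result and shows that the posterior mean is exactly a
maximum likelihood estimate for slightly increased counts. An
electrical network argument bounds the effect of this increase, which
gives the accuracy of the formulas of \cite{HZ03} for the chances.
Section~\ref{secH} computes the increase, and the cumulants of $\pi$,
to any order. It expands around the unknown mean instead of the mode,
and this is what keeps powers of $d$ out of the remainder.
Section~\ref{secI} treats the mutual information, and
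Section~\ref{secF} draws the consequence for feature selection.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Posterior Moments for Incomplete Data}\label{secP}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Counts and posterior.}
Let $r,s\ge2$. An observation reveals a cell $a=(i,j)$, a row or a
column. We call these sets of cells \emph{events} and denote their
collection by $\K$. There are at most $2d$ events, and each cell lies in
three. The count of event $k$ is a real number $n_k\ge0$, written
$n_{ij}$, $n_{i?}$ or $n_{?j}$ in \cite{HZ03}, and $N=\sum_kn_k$. A
Dirichlet prior with parameters $n''_{ij}$ is absorbed by adding
$n''_{ij}-1$ to $n_{ij}$. We assume throughout that
$m:=\min_{ij}n_{ij}>1$.

For a vector $h\in\R^d$ indexed by cells, put
$h_k:=\one_k^Th=\sum_{a\in k}h_a$, with $h_{i+}$ and $h_{+j}$ for rows
and columns. This convention does not apply to arrays in $\R^\K$, such
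as $n$. The posterior has density proportional to $e^{-V}$ on the open
simplex, where
\[
 V(\pi)=-\sum_kn_k\log\pi_k .
\]
All expectations refer to it, and $\bar\pi:=E[\pi]$. The mode
$\hat\pi=\ML(n)$ is the unique point $p$ of the open simplex at which
$\sum_{k\ni a}n_k/p_k$ does not depend on $a$. The common value is then
$N$. Put
\begin{equation}\label{HS}
 H(p):=\sum_k\frac{n_k}{p_k^2}\one_k\one_k^T,\qquad
 \Sigma(p):=H^{-1}-\frac{H^{-1}\one\one^TH^{-1}}{\one^TH^{-1}\one}.
\end{equation}
The approximations of \cite{HZ03} are $\bar\pi\approx\hat\pi$ and
$\Cov[\pi]\approx\Sigma(\hat\pi)$.

The matrix $\Sigma$ has range $\T:=\{h:\one^Th=0\}$, satisfies
$\Sigma Hh=h$ on $\T$, and
$v^T\Sigma v=\max_{0\ne h\in\T}(v^Th)^2/h^THh$. By Cauchy--Schwarz,
\begin{equation}\label{dual}
 v^T\Sigma(p)v\le\sum_k\frac{\lambda_k^2p_k^2}{n_k}
 \quad\mbox{whenever}\quad
 v^Th=\sum_k\lambda_kh_k\ \mbox{ for all }h\in\T .
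\end{equation}
Both sums run over the $k$ with $n_k>0$. The choice
$\lambda_k=n_k(\Sigma v)_k/p_k^2$ is admissible and gives equality. With
$\delta(p,p'):=\max_a|\log(p_a/p'_a)|$, we also have, in the positive
semidefinite order,
\begin{equation}\label{mono}
 \Sigma(p')\preceq e^{2\delta(p,p')}\Sigma(p).
\end{equation}

\paragraph{Main result.}
Besides $m$ we use three numbers that can be read off the EM output:
\[
 \omega:=\max_a\frac{\hat\pi_a}{n_a},\qquad
 \kappa:=\frac{\omega}{\min_a\hat\pi_a/n_a},\qquad
 \eps:=\frac{\min\{\kappa,\sqrt d\}}m .
\]
We have $\kappa=1$ whenever the incomplete counts are proportional to
the margins of the complete table, however large they are. We have
$\kappa\le3$ whenever $n_{i?}\le\frac12\sum_jn_{ij}$ and
$n_{?j}\le\frac12\sum_in_{ij}$ for all $i,j$. Indeed, the equations for
the mode give $N\hat\pi_{i+}\ge n_{i?}+\sum_jn_{ij}$, and similarly for
columns, and hence $\frac13\le n_a/(N\hat\pi_a)\le1$.

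\begin{theorem}\label{main}
{\rm(i)} For every table, $\bar\pi=\ML(n+\tau)$ for some
$\tau\in[0,1]^\K$, and
\[
 (1-3/m)\,\Sigma(\bar\pi)\preceq\Cov[\pi]\preceq(1+1/m)\,\Sigma(\bar\pi).
\]
{\rm(ii)} If $\eps\le1/208$, then $\delta(\hat\pi,\bar\pi)\le104\eps$ and
\[
 (1-3/m)e^{-208\eps}\,\Sigma(\hat\pi)\preceq\Cov[\pi]
 \preceq(1+1/m)e^{208\eps}\,\Sigma(\hat\pi).
\]
{\rm(iii)} For every integer $m\ge2$ and odd $\kappa\ge5$ there is a
$2\times\kappa^2$ table with these parameters, so with $\eps=\kappa/m$,
for which
\[
 \frac{\hat\pi_{11}}{\bar\pi_{11}}\ge e^{-10/m}\Big(1+\frac\eps{50}\Big),
 \qquad
 \frac{\Sigma(\hat\pi)_{(11)(11)}}{\Var[\pi_{11}]}\ge
 \frac15\Big(\frac{\hat\pi_{11}}{\bar\pi_{11}}\Big)^2 .
\]
{\rm(iv)} For every integer $L\ge1$ there are constants $c_L,A_L>0$,
depending only on $L$, such that for every table with $\eps\le c_L$ the
quantities $\tilde\pi,\tilde\Sigma,\tilde\mu,\tilde v$ of
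Sections~\ref{secH} and~\ref{secI} satisfy
\begin{align*}
 \delta(\tilde\pi,\bar\pi)&\le A_L\,\eps\,m^{-L},&
 \pm(\tilde\Sigma-\Cov[\pi])&\preceq A_L\,m^{-L}\Cov[\pi],\\
 |\tilde\mu-E[I]|&\le A_L\,\kappa\,m^{-L}E[I],&
 |\tilde v-\Var[I]|&\le A_L\,\kappa^2m^{-L}\Var[I].
\end{align*}
They are computed from $\lceil L\log_2m\rceil+1$ maximum likelihood
fits, each followed by at most $A_Ld^{O(L)}$ arithmetic operations.
\end{theorem}

The fits are counted as exact. If $\kappa/m\le c_{L+2}$, part (iv) with
$L+2$ in place of $L$ makes all four relative errors $O(m^{-L})$. Part
(iii) with $1\ll\kappa\ll m$ shows that neither $\kappa$ nor $\sqrt d$
can be replaced by a quantity of smaller order in the bound for the
mean in (ii). With $m$ fixed and $\kappa\to\infty$, it shows that both
leading order formulas can be wrong by any factor.

\paragraph{Marginal distributions.}
Let $z_k:=\pi_k/\bar\pi_k-1$, and let $G_c$ be a Gamma variable with
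shape $c+1$ and mean $1$. For every convex $\psi$ on $(0,\infty)$,
\begin{equation}\label{cx}
 E[\psi(1+z_k)]\le E[\psi(G_c)]\qquad\mbox{for $c=n_k$ and for $c=m$.}
\end{equation}
We use the cut criterion of \cite{KN63}. Let $0\le c\le n_k$. The
function $\pi_k^{-c}e^{-V}$ is log-concave, and so are its marginals
\cite{Pr73}. Hence the ratio $f/g$ of the densities of $1+z_k$ and
$G_c$ is log-concave, and $\{f>g\}$ is an interval. It is nondegenerate
and bounded because $f$ has bounded support. Its left end is positive
because the means agree. Subtracting from $\psi$ the affine function
that matches it at the two ends makes $\psi\cdot(f-g)\le0$ everywhere,
and does not change $\int\psi\cdot(f-g)$. This proves (\ref{cx}) except
for rows and columns with $c=m$. That case follows from Jensen's
inequality, since $z_k$ is a convex combination of the $z_a$, $a\in k$.
We will use
\[
 E[G_c^2]=\frac{c+2}{c+1},\qquad E[G_c^{-1}]=\frac{c+1}c,\qquad
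 E[G_c^{-2}]=\frac{(c+1)^2}{c(c-1)}.
\]

\paragraph{Mean and covariance of $\pi$.}
Since $e^{-V}\le\pi_{\min}^m$, where $\pi_{\min}=\min_a\pi_a$,
integration by parts in a direction $h\in\T$ gives
\begin{equation}\label{ibp}
 E[f\,\partial_hV]=E[\partial_hf]
\end{equation}
for smooth $f=O(\pi_{\min}^{-\rho})$ with
$\partial_hf=O(\pi_{\min}^{-\rho-1})$ and $\rho<m$. Define
\begin{equation}\label{tau}
 \tau_k:=n_kE\Big[\frac1{1+z_k}-1\Big]=n_kE\Big[\frac{z_k^2}{1+z_k}\Big].
\end{equation}
Then $0\le\tau_k\le1$ by (\ref{cx}) with $c=n_k$. For $f=1$,
(\ref{ibp}) reads $\sum_k(n_k+\tau_k)h_k/\bar\pi_k=0$ for all
$h\in\T$. Thus $\bar\pi=\ML(n+\tau)$. The increments $\tau_k$ resemble
the leverage adjustments in Firth's bias reduction \cite{Fi93}.

The Brascamp--Lieb inequality \cite{BL76} bounds the variance under a
density $e^{-V}$ on a convex domain, with positive definite Hessian, by
the expected inverse Hessian form (see also \cite{BoL00}). Here it reads
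\begin{equation}\label{BL}
 \Var[f]\le E[\nabla f^T\Sigma(\pi)\nabla f].
\end{equation}
Take $f=v^T\pi$, and use in (\ref{dual}) the $\lambda$ that is optimal at
$\bar\pi$. Then
\[
 \Var[v^T\pi]\le\sum_k\lambda_k^2E[\pi_k^2]/n_k
 \le E[G_m^2]\,v^T\Sigma(\bar\pi)v .
\]
For the lower bound we use the Cram\'er--Rao argument with
$h=\Sigma(\bar\pi)v$. By (\ref{ibp}),
$\Cov[v^T\pi,\partial_hV]=v^T\Sigma(\bar\pi)v$ and
\[
 E[(\partial_hV)^2]=\sum_kn_kh_k^2E[\pi_k^{-2}]
 \le E[G_m^{-2}]\,v^T\Sigma(\bar\pi)v .
\]
Cauchy--Schwarz and $1/E[G_m^{-2}]\ge1-3/m$ complete the proof of (i).

\paragraph{Sensitivity of the maximum likelihood estimate.}
Let $\tau',\tau''\in[0,1]^\K$ and $\eta=\max_k|\tau'_k-\tau''_k|$. For
$p'=\ML(n+\tau')$ and $p''=\ML(n+\tau'')$ we claim
\begin{align}
 \sum_an_a\log^2(p'_a/p''_a)&\le25\,d\,\eta^2/m,\label{S1}\\
 \delta(p',p'')&\le104\,\eps\,\eta\qquad\mbox{if }\eps\le1/208.\label{S2}
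\end{align}
Part (ii) follows from (i), (\ref{S2}) and (\ref{mono}).

Move the counts linearly from $n+\tau'$ to $n+\tau''$ in unit time. Let
$n^*$ be the current counts, $N^*$ their sum, and $x=N^*\ML(n^*)$, so
that
\begin{equation}\label{xeq}
 \sum_{k\ni a}n^*_k/x_k=1\qquad\mbox{for all }a.
\end{equation}
Let $H^*$ be the matrix $H$ formed with $n^*$ and $x$. By the implicit
function theorem, $\xi_a:=\dot x_a/x_a$ satisfies $\xi=K\theta$, where
\[
 K_{ab}:=\frac{[(H^*)^{-1}]_{ab}}{x_ax_b},\qquad
 \theta_a:=\sum_{k\ni a}\dot n^*_k\frac{x_a}{x_k},\qquad|\theta_a|\le3\eta .
\]
From $\sum_an_a\xi_a^2\le\dot x^TH^*\dot x=\theta^T\xi$ and
Cauchy--Schwarz we get $\sum_an_a\xi_a^2\le9d\eta^2/m$. Also
$|\dot N^*/N^*|\le2d\eta/N$ and $N\ge dm$, so
$\sum_an_a(\dot N^*/N^*)^2\le4d\eta^2/m$. Integrating over time gives
(\ref{S1}). In particular $\delta(p',p'')\le5\eta\sqrt d/m$, which
proves (\ref{S2}) if $\sqrt d\le\kappa$.

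Now suppose $\eps=\kappa/m\le1/208$. Put $g_a:=n^*_a/x_a$ and
$\kappa^*:=g_{\max}/g_{\min}$, which equals $\kappa$ when $n^*=n$. The
next paragraph shows that
\begin{equation}\label{row}
 \sum_b|K_{ab}|\le17\kappa^*/m\qquad\mbox{for all }a.
\end{equation}
Hence $|\xi_a|\le51\eta\kappa^*/m$ and $|\dot g_a/g_a|\le52\kappa^*/m$.
So $1/\kappa^*$ changes at rate at most $104/m\le1/(2\kappa)$. Applied
to paths starting at $n$, this shows $\kappa^*\le2\kappa$ on all of
$n+[0,1]^\K$. On the original path we therefore have
$|\xi_a-\dot N^*/N^*|\le(102\kappa+2)\eta/m$, and (\ref{S2}) follows.

\paragraph{An electrical network bound.}
To prove (\ref{row}), view rows and columns as nodes joined by
conductances $c_b:=x_b^2/n^*_b\ge m/g_b^2$. As is usual for electrical
flows (see \cite{KM11}), we consider the current through level sets of
the potential. Fix $a$, solve $H^*h=\one_a/c_a$, and define
\[
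 \phi_i:=n^*_{i?}h_{i+}/x_{i+}^2,\qquad
 \psi_j:=-n^*_{?j}h_{+j}/x_{+j}^2 .
\]
For $b=(i,j)$ the linear system says
$h_b=\delta_{ab}-c_b(\phi_i-\psi_j)$, and so
\begin{equation}\label{Kab}
 K_{ab}=\frac{\delta_{ab}}{n^*_a}-\frac{\phi_i-\psi_j}{g_ag_b}.
\end{equation}
For any nondecreasing $\chi:\R\to[0,1]$,
\[
 \sum_{ij}h_{ij}[\chi(\phi_i)-\chi(\psi_j)]
 =\sum_ih_{i+}[\chi(\phi_i)-\chi(0)]-\sum_jh_{+j}[\chi(\psi_j)-\chi(0)]\ge0,
\]
by the signs in the definition of $\phi$ and $\psi$. Inserting $h_{ij}$
gives
\begin{equation}\label{cut}
 \sum_{ij}c_{ij}(\phi_i-\psi_j)[\chi(\phi_i)-\chi(\psi_j)]\le1,
\end{equation}
a sum of nonnegative terms.

Let $X\times Y$ be a nonempty subtable on which $c_{ij}\ge c$. Let
$\psi^\circ$ and $\phi^\circ$ be medians of $(\psi_j)_{j\in Y}$ and
$(\phi_i)_{i\in X}$. Take $\chi=0$ below $\psi^\circ$ and $\chi=1$ above
it, and choose $\chi(\psi^\circ)$ so that
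$\sum_{j\in Y}\chi(\psi_j)=|Y|/2$. Replacing the factor $\phi_i-\psi_j$
by $\phi_i-\psi^\circ$ does not increase any term of (\ref{cut}), and
keeps it nonnegative. Summing over the subtable gives
$|Y|\sum_{i\in X}|\phi_i-\psi^\circ|\le2/c$. Symmetrically,
$|X|\sum_{j\in Y}|\psi_j-\phi^\circ|\le2/c$. A median minimizes the sum
of absolute deviations, so
\[
 \sum_{X\times Y}|\phi_i-\psi_j|\le
 |Y|\sum_{i\in X}|\phi_i-\phi^\circ|+|X|\sum_{j\in Y}|\psi_j-\phi^\circ|
 \le4/c .
\]

By (\ref{xeq}), $g_{ij}=u_i+v_j$ for some numbers $u_i,v_j$. As all
$g_{ij}$ are positive, a shift makes all $u_i$ and $v_j$ positive. On
the subtable $\{u_i\le\lambda\}\times\{v_j\le\lambda\}$ we may take
$c=m/\min\{2\lambda,g_{\max}\}^2$. Since
$1/g_{ij}\le\int_{\max\{u_i,v_j\}}^\infty\lambda^{-2}d\lambda$,
\[
 \sum_{ij}\frac{|\phi_i-\psi_j|}{g_{ij}}\le
 \frac4m\int_0^\infty\frac{\min\{2\lambda,g_{\max}\}^2}{\lambda^2}\,d\lambda
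 =\frac{16g_{\max}}m .
\]
With (\ref{Kab}) this proves (\ref{row}).

\paragraph{Tables on which the mode fails.}
For (iii), let $r=2$, $s=\kappa^2$ and $M=(s-1)m$. All cell counts are
$m$, except $n_{21}=M$. The only incomplete counts are
$n_{1?}=n_{?1}=A:=m(\kappa-1)(\kappa-\frac12)\le M$. Put
$u_0=(1-1/\kappa)/2$. Equation (\ref{xeq}) is solved by $x_a=n_a/g_a$,
where $g_{11}=1/\kappa$, $g_a=1-u_0$ in the rest of the first row and
column, and $g_a=1$ elsewhere. So the table has the stated parameters,
and $\hat\pi_{11}=m\kappa/N$.

Merge columns $2,\dots,s$. By the aggregation property of the Dirichlet
distribution, the result is the posterior of a $2\times2$ table with
$n_{12}=n_{22}=M+s-2$ and the other counts unchanged. Let $x$ now solve
(\ref{xeq}) for this table. Its total count is at least $N$, so (i) and
(\ref{S1}) with $d=4$ give $\bar\pi_{11}\le e^{10/m}x_{11}/N$. With
$u=A/x_{1+}$, $v=A/x_{+1}$ and $f(\lambda)=A/\lambda-M/(1-\lambda)$, we
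have
\[
 x_{11}=\frac m{1-u-v}=f(v)=f(u)-\frac{s-2}{1-u},\qquad f(u_0)=m\kappa .
\]
Suppose that $1-u-v<1/\kappa+c/m$ with $c=1/50$. Then
$x_{11}>m\kappa-cs$. Since $f'\le-M$, this forces $v<u_0+2c/m$, and
hence $u>u_0-3c/m>1/3$. On $[\frac13,\frac12]$ we have $|f'|\le13M$, so
$f(u)<m\kappa+39cs$. But $f(u)>m\kappa-cs+s-2$, a contradiction for
$s\ge25$. Thus $m\kappa/x_{11}\ge1+\eps/50$, which is the first claim.

For the second, return to the original table and let $h_{11}=-h_{21}=1$
and $h_{2j}=-h_{1j}=1/(s-1)$ for $j\ge2$. All margins of $h$ vanish, and
$N\hat\pi_a\ge n_a$. Hence
$h^TH(\hat\pi)h\le N^2(\frac1{ms}+\frac3M)\le5m/\hat\pi_{11}^2$. So
$\Sigma(\hat\pi)_{(11)(11)}\ge\hat\pi_{11}^2/(5m)$, whereas
$\Var[\pi_{11}]\le\bar\pi_{11}^2/m$ by (\ref{cx}).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Higher Orders}\label{secH}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

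From now on $L$ is fixed, $\eps\le c_L\le1/208$, and $\lesssim$ and
$O(\cdot)$ hide constants that depend only on $L$. We write $|\cdot|$
for the Euclidean norm of an array, $\|\cdot\|$ for the operator norm,
and $\|\cdot\|_\rho$ for the posterior $L^\rho$ norm. All tensor orders
and exponents $\rho$ below are bounded in terms of $L$. Since
$m\ge1/c_L$, we can choose $c_L$ so small that all uses of (\ref{ibp})
are justified and, by (\ref{cx}),
$\|(1+z_k)^{\pm1}\|_\rho\lesssim1$. By (\ref{S2}), the set
$\U:=\{p:\delta(p,\hat\pi)\le1\}$ of points of the simplex contains
$\ML(n+\tau')$ for all $\tau'\in[0,1]^\K$. In particular it contains
$\bar\pi$.

\paragraph{Standardized variables.}
A row is well determined by its cells even if its own count is small.
We therefore use the effective counts
\[
 \nu_k:=\max\Big\{n_k,\ \hat\pi_k^2\Big/\sum_{a\in k}\frac{\hat\pi_a^2}{n_a}\Big\}.
\]
They satisfy $\nu_k\ge m$ and $\nu_k\ge\hat\pi_k/\omega$, and
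$\nu_a=n_a$ for cells. Define matrices $B,P,W$, depending on $p$, by
\[
 (Bh)_k:=\sqrt{\nu_k}\,h_k/p_k,\qquad P:=B\Sigma B^T,\qquad
 W:=\diag(n_k/\nu_k)B\Sigma .
\]
Since $H=B^T\diag(n_k/\nu_k)B$ and $n_k\le\nu_k$,
\begin{equation}\label{W}
 (Wv)^TBh=v^Th\quad(h\in\T),\qquad|Wv|^2\le v^T\Sigma v .
\end{equation}
For $p,p'\in\U$ and $\delta=\delta(p,p')$ we have
\begin{equation}\label{lip}
 \|P(p)\|\lesssim1,\quad\ \|P(p')-P(p)\|\lesssim\delta,\quad\
 |W(p')v-W(p)v|^2\lesssim\delta^2\,v^T\Sigma(p)v .
\end{equation}
Indeed, if $\nu_k\ne n_k$, Cauchy--Schwarz gives
$\nu_kh_k^2/\hat\pi_k^2\le\sum_{a\in k}n_ah_a^2/\hat\pi_a^2$. Hence
$|Bh|^2\lesssim h^THh$ on $\U$, which is the first bound. The second
follows from it, (\ref{mono}) and $B(p)=\diag(p'_k/p_k)B(p')$. For the
third, put $w=W(p)v$. By (\ref{W}), $v-B(p)^Tw$ is orthogonal to $\T$.
So $W(p')v=\diag(n_k/\nu_k)P(p')\diag(p'_k/p_k)w$, and we compare this
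with the same identity for $p'=p$.

Our random variables are $y:=B(\bar\pi)(\pi-\bar\pi)$, that is,
$y_k=\sqrt{\nu_k}z_k$. They have mean zero.

\paragraph{A moment inequality.}
Let $f\in L^\rho$ be a smooth function of $y$, and let $f_k$ be its
partial derivatives, with the $y_k$ treated as free variables. For
$\rho=2,4,8,\dots$,
\begin{equation}\label{poin}
 \|f-E[f]\|_\rho^2\lesssim\sum_k\|f_k\|_{2\rho}^2 .
\end{equation}
To see this, write $\nabla_\pi f=\sum_kf_k\sqrt{\nu_k}\one_k/\bar\pi_k$,
split $\one_k$ into its cells whenever $\nu_k\ne n_k$, and apply
(\ref{dual}). Each cell receives at most three terms, so
\[
 \Gamma:=\nabla_\pi f^T\Sigma(\pi)\nabla_\pi f\le3\sum_kY_kf_k^2,\qquad
 Y_k:=\begin{cases}(1+z_k)^2&\mbox{if }\nu_k=n_k,\\
 \nu_k\bar\pi_k^{-2}\sum_{a\in k}\pi_a^2/n_a&\mbox{otherwise.}\end{cases}
\]
As $\bar\pi\in\U$, Minkowski's inequality gives
$\|Y_k\|_\rho\lesssim1$. Hence $\|\Gamma\|_{\rho/2}$ is bounded by the
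right side of (\ref{poin}). If $E[f]=0$, (\ref{BL}) gives
$\|f\|_2^2\le\|\Gamma\|_1$. Applied to $f^\rho$, with H\"older's
inequality, it gives
$\|f\|_{2\rho}^2\le\|f\|_\rho^2+\rho^2\|\Gamma\|_\rho$. Induction proves
(\ref{poin}).

Call a random vector $U=(F_k(y_k))_{k\in\K}$, with smooth $F_k$,
\emph{tame} if $\|F_k(y_k)\|_\rho+\|F'_k(y_k)\|_\rho\lesssim1$ for all
$k$ and all exponents in use. By (\ref{poin}), $\|y_k\|_\rho\lesssim1$,
so the vectors of powers $(y_k^\alpha)_k$ are tame.

\paragraph{Bounds on cumulants.}
A \emph{flattening} of a tensor $T$ of order $q\ge2$ is a matrix
obtained by dividing its indices into two nonempty groups. Let
$\|T\|_*$ be the largest operator norm of a flattening. It bounds every
entry of $T$. Applying a matrix to one index multiplies it by at most
the norm of that matrix. For tame $U^1,\dots,U^q$, the tensor of joint
cumulants satisfies
\begin{equation}\label{cum}
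 \|\cum(U^1,\dots,U^q)\|_*\lesssim1 .
\end{equation}
The proof iterates (\ref{poin}). This device is familiar from higher
order concentration \cite{AW15,GS18}, and it is combined with Appell
polynomials in \cite{BK26}.

The Appell, or Wick, product ${:}X_1\cdots X_\alpha{:}$ is the
coefficient of $\lambda_1\cdots\lambda_\alpha$ in the formal series
$e^{\sum\lambda_iX_i}/E[e^{\sum\lambda_iX_i}]$. It is a polynomial in
the $X_i$, it has mean zero if $\alpha\ge1$, and differentiating it in
$X_i$ deletes $X_i$. Put
\[
 Z_T:=\sum T(k_1,\dots,k_\alpha)\,{:}U^1_{k_1}\cdots U^\alpha_{k_\alpha}{:}\,.
\]
Then $\partial Z_T/\partial y_k=\sum_i(F^i_k)'(y_k)Z_{T_{i,k}}$, where
$T_{i,k}$ is the slice $k_i=k$ and $Z_{T_{i,k}}$ is formed without
$U^i$. By (\ref{poin}), H\"older's inequality and induction on $\alpha$,
starting from constants,
\[
 \|Z_T\|_\rho^2\lesssim\sum_{i,k}\|Z_{T_{i,k}}\|_{4\rho}^2
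 \lesssim\sum_{i,k}|T_{i,k}|^2\lesssim|T|^2 .
\]
So the matrix with entries
$E[{:}U^1_{k_1}\cdots U^\alpha_{k_\alpha}{:}\;
{:}U^{\alpha+1}_{k_{\alpha+1}}\cdots U^q_{k_q}{:}]$ has norm $O(1)$. By
the generating series, it is a sum of products of cumulants, over the
partitions of $\{1,\dots,q\}$ all of whose blocks meet both groups. The
partition with one block gives the flattening we want. Every other one
gives a Kronecker product of flattenings of lower order. Induction on
$q$ proves (\ref{cum}).

\paragraph{Products with a common index.}
Let $S(l,k_2,\dots,k_q)$, $q\ge2$, be a product of tensors $T_i$ of
order at least two. Suppose that $l$ occurs at least once in every
factor, and that each of $k_2,\dots,k_q$ occurs exactly once in the
product. Then
\begin{equation}\label{star}
 \|S\|_*\le\prod_i\|T_i\|_* .
\end{equation}
This is a simple relative of the graph bounds in \cite{MS12}. Fix a
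flattening, with $l$ among the row indices. The product of the factors
that contain a column index is a submatrix of a Kronecker product of
their flattenings. Each remaining factor $T_i$ replaces every row by
multiples of that row. For fixed $l$, the multipliers form one entry of
$T_i$ or one row of a flattening of $T_i$, so their squares sum to at
most $\|T_i\|_*^2$. This proves (\ref{star}).

\paragraph{Recursion for the cumulants.}
Let $C_q$, $q\ge2$, be the cumulant tensors of $y$. We derive their
Dyson--Schwinger equations. Put
$R_l:=n_l\nu_l^{-1/2}z_l^2/(1+z_l)$. The identity
$1/(1+z)=1-z+z^2/(1+z)$ gives
$\nabla V=\mbox{const}+H(\pi-\bar\pi)-B^TR$, with all matrices taken at
$\bar\pi$. Multiplying by $B\Sigma$,
\[
 y=\mbox{const}+B\Sigma\nabla V+PR .
\]
By (\ref{ibp}), $E[e^{v^T\pi}\partial_hV]/E[e^{v^T\pi}]=v^Th$. So
$(B\Sigma\nabla V)_k$ has covariance $P_{kl}$ with $y_l$, and its higher
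joint cumulants with components of $y$ vanish. Therefore
\begin{equation}\label{DS}
 C_q(k_1,\dots,k_q)=\delta_{q2}P_{k_1k_2}
 +\sum_lP_{k_1l}\cum(R_l,y_{k_2},\dots,y_{k_q}).
\end{equation}
For $1\le t\le2L$, the finite geometric series gives
\begin{equation}\label{geo}
 R_l=\sum_{\alpha=2}^tb_{\alpha l}\,y_l^\alpha+m^{-t/2}U_l,\qquad
 b_{\alpha l}:=(-1)^\alpha n_l\nu_l^{-(\alpha+1)/2}.
\end{equation}
Here $|b_{\alpha l}|\le m^{-(\alpha-1)/2}$, and
$U_l=m^{t/2}b_{t+1,l}\,y_l^{t+1}/(1+z_l)$ is tame.

By the Leonov--Shiryaev formula \cite{LS59},
$\cum(y_l^\alpha,y_{k_2},\dots,y_{k_q})$ is a sum of products of
cumulants. The sum runs over the partitions of the list
$(l,\dots,l,k_2,\dots,k_q)$, with $\alpha$ copies of $l$, in which every
block contains a copy of $l$. Partitions with a singleton drop out
because $E[y]=0$. It is here that expanding around the mean matters:
every remaining term is covered by (\ref{star}). Denote this polynomial
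in the tensors $C=(C_2,C_3,\dots)$ by $S_{\alpha q}[C]$. For $p\in\U$,
define $C^{[t]}=C^{[t]}(p)$ recursively by
\begin{equation}\label{rec}
\begin{split}
 C^{[t]}_q(k_1,\dots,k_q):={}&\delta_{q2}P(p)_{k_1k_2}\\
 &+\sum_{\alpha=2}^t\sum_lP(p)_{k_1l}\,b_{\alpha l}\,
 S_{\alpha q}[C^{[t+1-\alpha]}](l,k_2,\dots,k_q).
\end{split}
\end{equation}
Indices within a block are kept in their listed order, so no symmetry
is needed. For $t=1$ the sum is empty. We claim that
\begin{equation}\label{Cerr}
 \|C^{[t]}_q(p)-C_q\|_*\lesssim\delta(p,\bar\pi)+m^{-t/2}.
\end{equation}
Use induction on $t$, and compare (\ref{rec}) with (\ref{DS}) and
(\ref{geo}). All tensors involved have norm $O(1)$, by (\ref{cum}) and
the induction hypothesis. The term with $U$ is $O(m^{-t/2})$ by
(\ref{cum}). Exchanging $P(p)$ and $P(\bar\pi)$ costs
$O(\delta(p,\bar\pi))$ by (\ref{lip}). In the term with index $\alpha$,
exchange the factors of $S_{\alpha q}$ one at a time. By (\ref{star})
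this costs
$O\big(m^{-(\alpha-1)/2}[\delta(p,\bar\pi)+m^{-(t+1-\alpha)/2}]\big)$.
This proves (\ref{Cerr}). The number $q+t$ never increases along the
recursion, so only tensors of order $O(L)$ occur. This gives the
operation count in Theorem~\ref{main}.

We also need the moments $M_{\alpha k}:=E[y_k^\alpha]$ and the matrices
$D_{\alpha\beta}:=(\Cov[y_k^\alpha,y_l^\beta])_{kl}$. The former is the
sum of cumulant products over the partitions of $\alpha$ copies of $k$.
The latter is the sum over those partitions of $\alpha$ copies of $k$
and $\beta$ copies of $l$ in which some block contains both letters.
Singletons again drop out. Substituting $C^{[t]}(p)$ for $C$ defines
$M^{[t]}_{\alpha k}(p)$ and $D^{[t]}_{\alpha\beta}(p)$, and
\begin{equation}\label{MD}
 \max_k|M^{[t]}_{\alpha k}(p)-M_{\alpha k}|
 +\|D^{[t]}_{\alpha\beta}(p)-D_{\alpha\beta}\|
 \lesssim\delta(p,\bar\pi)+m^{-t/2}.
\end{equation}
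For $M$ this is immediate from (\ref{Cerr}). In a term of $D$, the
blocks containing $k$ give a submatrix of a flattening of a product as
in (\ref{star}). Each other block multiplies column $l$ by a tensor
entry. So the norm of the term is at most the product of the
$\|\cdot\|_*$ norms of its factors. Thus $\|D_{\alpha\beta}\|\lesssim1$,
and exchanging factors one at a time gives (\ref{MD}).

\paragraph{Corrected mean and covariance.}
Expanding (\ref{tau}) as in (\ref{geo}),
\[
 \tau_k=\sum_{\alpha=2}^{2L+1}(-1)^\alpha n_k\nu_k^{-\alpha/2}M_{\alpha k}
 +O(m^{-L}),
\]
with coefficients of modulus at most one. Starting from $\tau^0=0$,
iterate
\begin{equation}\label{iter}
 p^i:=\ML(n+\tau^i),\qquad
 \tau^{i+1}_k:=\Big[\sum_{\alpha=2}^{2L+1}(-1)^\alpha n_k\nu_k^{-\alpha/2}
 M^{[2L]}_{\alpha k}(p^i)\Big]_0^1,
\end{equation}
where $[\cdot]_0^1$ clips to $[0,1]$. Let
$\eta_i=\max_k|\tau^i_k-\tau_k|$. By (\ref{S2}) and (\ref{MD}),
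$\eta_{i+1}\lesssim\eps\eta_i+m^{-L}$. For $c_L$ small enough this gives
$\eta_i\le2^{-i}+O(m^{-L})$. Put $\tilde\pi:=p^i$ with
$i=\lceil L\log_2m\rceil$. Then (\ref{S1}) and (\ref{S2}) give
\begin{equation}\label{pit}
 \delta(\tilde\pi,\bar\pi)\lesssim\eps\,m^{-L},\qquad
 \sum_an_a\log^2(\tilde\pi_a/\bar\pi_a)\lesssim d\,m^{-2L}.
\end{equation}

By (\ref{W}), $\Cov[\pi]=W(\bar\pi)^TC_2W(\bar\pi)$. Let $\tilde\Sigma$
be the symmetric part of
$W(\tilde\pi)^TC_2^{[2L]}(\tilde\pi)W(\tilde\pi)$. By (\ref{W}),
(\ref{lip}), (\ref{Cerr}) and part (i),
\[
 |v^T(\tilde\Sigma-\Cov[\pi])v|\lesssim m^{-L}v^T\Sigma(\bar\pi)v
 \lesssim m^{-L}v^T\Cov[\pi]v .
\]
This proves the first two bounds in (iv).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Moments of Mutual Information}\label{secI}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Expansion of $I$.}
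Let $\sigma_k=1$ for cells and $\sigma_k=-1$ for rows and columns, so
that $I(\pi)=\sum_k\sigma_k\pi_k\log\pi_k$. Put
$\ell_{ij}(p):=\log\frac{p_{ij}}{p_{i+}p_{+j}}$, $\bar\ell:=\ell(\bar\pi)$
and $\Phi(z):=(1+z)\log(1+z)-z$. At every point $\pi$ of the open
simplex,
\begin{equation}\label{Iex}
 I(\pi)=I(\bar\pi)+\bar\ell^T(\pi-\bar\pi)+\sum_k\sigma_k\bar\pi_k\Phi(z_k).
\end{equation}
Let $\Psi$ be the Taylor remainder of $\Phi$ after degree $t+1$. Since
$\Psi''(z)=(-z)^t/(1+z)$, both $|\Psi(z)|$ and $|z\Psi'(z)|$ are at most
$|z|^{t+2}\max\{1,1/(1+z)\}$. So $U_k:=m^{t/2}\nu_k\Psi(z_k)$ is tame.
Using (\ref{W}) for the linear term,
\begin{equation}\label{Iser}
 I=I(\bar\pi)+\sum_{\alpha=1}^{t+1}\sum_kw_{\alpha k}(\bar\pi)\,y_k^\alpha
 +m^{-t/2}\sum_k\sigma_k\frac{\bar\pi_k}{\nu_k}U_k,
\end{equation}
\[
 w_1(p):=W(p)\ell(p),\qquad
 w_{\alpha k}(p):=\frac{(-1)^\alpha\sigma_kp_k}{\alpha(\alpha-1)\nu_k^{\alpha/2}}
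 \quad(\alpha\ge2).
\]
On $\U$ we have $p_k/\nu_k\lesssim\omega$, and hence
$|w_{\alpha k}|\lesssim\omega$ for $\alpha\ge2$. Our approximations are
\begin{align*}
 \mu^{[t]}(p)&:=I(p)+\sum_{\alpha=2}^{t+1}\sum_kw_{\alpha k}(p)M^{[t]}_{\alpha k}(p),
 &\tilde\mu&:=\mu^{[2L]}(\tilde\pi),\\
 v^{[t]}(p)&:=\sum_{\alpha,\beta=1}^{t+1}w_\alpha(p)^TD^{[t]}_{\alpha\beta}(p)\,w_\beta(p),
 &\tilde v&:=v^{[2L]}(\tilde\pi).
\end{align*}

\paragraph{Lower bounds.}
The terms of (\ref{Iser}) have both signs, so relative errors require
us to exclude cancellation. We show
\begin{equation}\label{low}
 d\omega\lesssim\kappa\,E[I],\qquad d\omega^2\lesssim\kappa^2\Var[I].
\end{equation}
Choose $\lfloor r/2\rfloor\lfloor s/2\rfloor\ge d/9$ disjoint $2\times2$
subtables $Q$. Let $\partial_Q$ be the derivative in the direction
$\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ supported
on $Q$, which leaves all margins fixed. Put
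$s_Q:=\sum_{a\in Q}1/\bar\pi_a$. As $n_a\le\kappa\hat\pi_a/\omega$, the
function $\partial_Q^2V=\sum_{a\in Q}n_a/\pi_a^2$ satisfies
$\|\partial_Q^2V\|_2\lesssim\kappa s_Q/\omega$.

Let $(i,j)$ be the cell of $Q$ with the smallest mean, and put
$f_Q:=\sqrt{\pi_{ij}}-\sqrt{\pi_{i+}\pi_{+j}}$. Relative entropy
dominates the squared Hellinger distance, so $I\ge\sum_Qf_Q^2$. By
Jensen's inequality, (\ref{ibp}) and Cauchy--Schwarz,
\[
 s_Q/16\le E[\partial_Qf_Q]^2\le E[f_Q^2]\,E[(\partial_QV)^2]
 =E[f_Q^2]\,E[\partial_Q^2V].
\]
Thus $\omega\lesssim\kappa E[f_Q^2]$, and summing over $Q$ gives the
first bound.

The second is a bound of Bhattacharyya type. For
$X_Q:=(\partial_QV)^2-\partial_Q^2V$, two applications of (\ref{ibp})
give $E[fX_Q]=E[\partial_Q^2f]$. Each $X_Q$ depends only on the cells in
$Q$, so the $X_Q$ are centered and orthogonal. Moreover
$E[IX_Q]=\sum_{a\in Q}E[1/\pi_a]\ge s_Q$. From
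$E[(\partial_QV)^4]=3E[(\partial_QV)^2\partial_Q^2V]$ and
Cauchy--Schwarz we get $\|X_Q\|_2\le4\|\partial_Q^2V\|_2$. Bessel's
inequality $\Var[I]\ge\sum_QE[IX_Q]^2/\|X_Q\|_2^2$ completes the proof
of (\ref{low}).

\paragraph{Mean of $I$.}
In this paragraph and the next, suppose that $p\in\U$ and $\gamma$
satisfy
\begin{equation}\label{hyp}
 m^{-t/2}\le\gamma\le1,\qquad\delta(p,\bar\pi)\lesssim\gamma,\qquad
 \sum_an_a\log^2(p_a/\bar\pi_a)\lesssim d\gamma^2 .
\end{equation}
For $\zeta_k:=p_k/\bar\pi_k-1$ this gives $|\zeta_k|\lesssim\gamma$ and,
by Jensen's inequality,
\begin{equation}\label{zeta}
 \sum_k\bar\pi_k\zeta_k^2\le3\sum_a\bar\pi_a\zeta_a^2\lesssim d\omega\gamma^2 .
\end{equation}
For $\alpha\ge2$ we have
$|w_{\alpha k}(p)-w_{\alpha k}(\bar\pi)|\lesssim\gamma\omega$. Taking
expectations in (\ref{Iser}) and using (\ref{MD}),
\[
 E[I]-I(\bar\pi)=O(d\omega),\qquad
 \mu^{[t]}(p)-E[I]=I(p)-I(\bar\pi)+O(\gamma d\omega).
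\]
To bound $I(p)-I(\bar\pi)$, apply (\ref{Iex}) at $p$. Since
$0\le\Phi(z)\le z^2$, the last sum there is $O(d\omega\gamma^2)$. The
linear term is $\sum_a\bar\pi_a\bar\ell_a\zeta_a$. Treating
$|\bar\ell_a|\ge1$ and $|\bar\ell_a|<1$ separately gives
$|\bar\ell_a\zeta_a|\lesssim
\gamma\min\{|\bar\ell_a|,\bar\ell_a^2\}+\zeta_a^2/\gamma$. Also
\[
 \sum_a\bar\pi_a\min\{|\bar\ell_a|,\bar\ell_a^2\}\lesssim
 \sum_a\bar\pi_a(\bar\ell_a-1+e^{-\bar\ell_a})=I(\bar\pi).
\]
Hence $|I(p)-I(\bar\pi)|\lesssim\gamma(I(\bar\pi)+d\omega)$. With
(\ref{low}) we conclude
\begin{equation}\label{EI}
 |\mu^{[t]}(p)-E[I]|\lesssim\gamma(E[I]+d\omega)\lesssim\kappa\gamma\,E[I].
\end{equation}

\paragraph{Variance of $I$.}
Put $\Lambda^2:=\bar\ell^T\Sigma(\bar\pi)\bar\ell+d\omega^2$. For all
$\alpha\ge1$,
\[
 |w_\alpha(\bar\pi)|\lesssim\Lambda,\qquad
 |w_\alpha(p)-w_\alpha(\bar\pi)|\lesssim\gamma\Lambda .
\]
For $\alpha\ge2$ this follows from the entrywise bounds above. For
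$\alpha=1$ it follows from (\ref{W}) and (\ref{lip}), once we bound the
contribution of $\ell':=\ell(p)-\bar\ell$. Its entries are
$\ell'_a=\sum_{k\ni a}\sigma_k\log(1+\zeta_k)$. So (\ref{W}),
(\ref{dual}) and (\ref{zeta}) give
\[
 |W(p)\ell'|^2\le\sum_a\frac{p_a^2(\ell'_a)^2}{n_a}
 \lesssim\omega\sum_k\bar\pi_k\zeta_k^2\lesssim d\omega^2\gamma^2 .
\]
The polynomial part of (\ref{Iser}) has variance
$\sum_{\alpha\beta}w_\alpha(\bar\pi)^TD_{\alpha\beta}w_\beta(\bar\pi)
\lesssim\Lambda^2$. By (\ref{MD}) this differs from $v^{[t]}(p)$ by
$O(\gamma\Lambda^2)$. By (\ref{poin}), the last term of (\ref{Iser}) has
standard deviation $O(\gamma\sqrt d\,\omega)$, so it changes the
variance by $O(\gamma\Lambda^2)$. Finally, all nonlinear terms of
(\ref{Iser}) together have variance $O(d\omega^2)$. Part (i) and
(\ref{low}) then give
\[
 \Lambda^2\lesssim\Var[\bar\ell^T\pi]+d\omega^2
 \lesssim\Var[I]+d\omega^2\lesssim\kappa^2\Var[I].
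\]
Altogether,
\begin{equation}\label{VI}
 |v^{[t]}(p)-\Var[I]|\lesssim\kappa^2\gamma\Var[I].
\end{equation}
By (\ref{pit}), hypothesis (\ref{hyp}) holds for $p=\tilde\pi$, $t=2L$
and $\gamma=m^{-L}$. This completes the proof of Theorem~\ref{main}.

\paragraph{Closed forms in lowest order.}
By (\ref{S1}) and (\ref{S2}), hypothesis (\ref{hyp}) also holds for
$p=\hat\pi$, $t=1$ and $\gamma=\max\{\eps,m^{-1/2}\}$. Here
$C_2^{[1]}=P$ and all other $C_q^{[1]}$ vanish. Let
$J:=\sum_k\sigma_k\one_k\one_k^T/\hat\pi_k$, and take $\ell$ and
$\Sigma$ at $\hat\pi$. Then (\ref{EI}) and (\ref{VI}) become
\begin{align*}
 I(\hat\pi)+\tfrac12\tr(J\Sigma)&=(1+O(\kappa\gamma))\,E[I],\\
 \ell^T\Sigma\ell+\tfrac12\tr(J\Sigma J\Sigma)&=(1+O(\kappa^2\gamma))\Var[I],
\end{align*}
for $\eps\le c_1$ and with absolute constants. These are the second
order delta method expressions, and they need only one run of EM. Their
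first terms are the formulas of \cite{HZ03}. The trace terms cannot be
dropped, since the first terms vanish when $\hat\pi$ is a product. For
complete data and a product $\hat\pi$, the trace terms are
$(r-1)(s-1)/(2N)$ and $(r-1)(s-1)/(2N^2)$, in agreement with
\cite{HZ05} to leading order.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Feature Selection}\label{secF}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The forward filter of \cite{HZ03} keeps a feature if $I$ exceeds a
threshold $I_0$ with posterior probability at least $\bar p$, and it
evaluates this probability from a Gaussian fit. Relative error bounds
give a conservative test that needs no such fit. Suppose that
$\theta:=A_L\kappa^2m^{-L}<1$ in Theorem~\ref{main}(iv). By Cantelli's
inequality, the posterior probability of $I>I_0$ is at least $\bar p$
whenever
\[
 \frac{\tilde\mu}{1+\theta}
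 -\sqrt{\frac{\bar p}{1-\bar p}\cdot\frac{\tilde v}{1-\theta}}\ \ge\ I_0 .
\]
The backward filter is treated symmetrically. The guarantee holds at
finite sample size, for any numbers of classes and feature values, and
arbitrarily close to independence.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The leading order formulas of Hutter and Zaffalon for the chances are
accurate when $\min\{\kappa,\sqrt{rs}\}/m$ is small, and they can fail
badly when it is large. When $\kappa/m$ is small, refitting with the
corrected counts (\ref{iter}) gives the mean and (co)variance of the
chances and of the mutual information to any order in $1/m$. The
relative errors are uniform in the size of the table, the amount of
incomplete data and the strength of dependence.

The results have limits. Every cell must be well populated. The
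constants $c_L$ and $A_L$ have not been evaluated, which a numerical use
of Section~\ref{secF} would require, and the cost $d^{O(L)}$ confines
large tables to low orders. We do not know whether some other
deterministic correction is uniformly accurate without a condition on
$\eps$. By Theorem~\ref{main}(i), for the covariance in leading order it
would be enough to locate the mean.

\end{document}
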